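# A Duality Formula with a Sharp Error Bound for the Indifference Price of Multiple American Options with Bounded Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the utility indifference price of a portfolio of American options in a locally bounded semimartingale market. The payoff of the $i$th contract lies in $[0,D_i]$. The utility is defined on the real line, its absolute risk aversion is at most $\gamma$, and its supremum cannot be approached by trading alone. We give a duality formula with one martingale measure and one classical optimal stopping problem per contract. It is exact for divisible options. For options exercised in whole units, it exceeds the price by at most $\frac{\gamma}{32}\sum_i D_i^2$, however many options are held. Adding $\lceil\gamma D_i/8\rceil$ options of each contract also makes up the difference. Both bounds are best possible, already for exponential utility and the class of regime-switching markets.

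## I. INTRODUCTION

An investor who holds American options on a non-traded asset, such as employee stock options, bears risk that no hedge removes. She typically exercises them gradually, and their value to her is not proportional to their number; see, among others, [3]–[5]. Pricing them by utility indifference combines stochastic control with optimal multiple stopping.

Leung [1] studied this problem in a regime-switching market, for exponential utility with risk aversion $\gamma$. His duality formula [1, Theorem 11] gives the price of one option with bounded payoff $g$ as

$$
\sup_\tau\inf_Q\Big\{E^Q g_\tau+\frac1\gamma H^\tau(Q|\hat Q)\Big\}. \tag{1}
$$

Here $Q$ ranges over martingale measures, $\hat Q$ is the minimal entropy martingale measure, and $H^\tau$ is the relative entropy up to time $\tau$. The price $p(n)$ of $n$ options comes from a chain of $n$ such games, each with the previous price in its payoff [1, Proposition 12]. Leung and Sircar [2] treat general incomplete markets. Nonlinear single and multiple stopping have since been developed in [6]–[9].

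In this paper, we replace the chain by a single convex minimization. For exponential utility and one contract with $0\le g\le D$, it reads

$$
\bar p(n)=\min_Q\Big\{n\sup_\tau E^Q g_\tau+\frac1\gamma\big(H(Q|P)-H(\hat Q|P)\big)\Big\},
$$

where $P$ is the historical measure. We prove that, for every $n$,

$$
p(n)\le\bar p(n)\le\min\Big\{p(n)+\frac{\gamma D^2}{32},\ \ p\Big(n+\Big\lceil\frac{\gamma D}{8}\Big\rceil\Big)\Big\}. \tag{2}
$$

Theorem 6 gives this for portfolios of different contracts in locally bounded semimartingale markets. With a suitable penalty, it covers every utility on $\mathbb R$ with absolute risk aversion at most $\gamma$ and a nondegenerate Merton problem. Theorem 8 shows that neither constant in (2) can be lowered over the models of [1]. In particular, the formula cannot be exact for whole units. We do not treat unbounded payoffs or utilities on a half-line.

Two further works are close to ours. Bayraktar and Zhou [10] prove utility duality for divisible American options in discrete time, and show that hedging duality can fail without divisibility. Bonnans et al. [11] bound the gap between a nonconvex aggregative problem and its convex relaxation by randomizing each agent independently. That method, with Hoeffding's lemma [16], would give the error $n\gamma D^2/8$ in (2). Their Shapley–Folkman refinement needs a finite-dimensional aggregate, whereas here the aggregate is a random payoff. We know of no earlier error bound that is uniform in both $n$ and the market.

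The main step is a rule that converts fractional exercise into whole-unit exercise without looking ahead. It applies Madow's systematic sampling [12] to a deliberately biased inventory, chosen to control an exponential potential in the spirit of Raghavan [15]. For related online rounding schemes, see [13] and [14].

Section II sets up the hedging problem, and Section III constructs the rounding rule. Section IV proves the duality formula, its sharpness, and some consequences.

## II. DYNAMIC HEDGING OF A PORTFOLIO OF AMERICAN OPTIONS

Let $(\Omega,\mathcal F,P)$ carry a filtration $\mathbb F$ satisfying the usual conditions, with $\mathcal F_0$ trivial. Fix a horizon $T$. We write $L^\infty=L^\infty(\mathcal F_T)$, and $\mathcal T$ for the set of stopping times with values in $[0,T]$. All cash flows are discounted.

The traded prices form a vector semimartingale $S$. A trading strategy $\theta$ is admissible if it is predictable and $S$-integrable, and the process $\int\theta\,dS$ is bounded below by a constant. Its terminal gain is $X^\theta=\int_0^T\theta\,dS$. The holder has utility $U$ and a fixed initial wealth $x$. Her Merton value is

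$$
M(x)=\sup_\theta EU(x+X^\theta).
$$

There are $d$ contracts, with payoff processes $g^1,\dots,g^d$. We assume the following throughout.

- **(A1)** $S$ is locally bounded. Each $g^i$ is progressively measurable with values in $[0,D_i]$, where $0<D_i<\infty$.
- **(A2)** $U\in C^2(\mathbb R)$, $U'>0$, and $0\le -U''/U'\le\gamma$ for a constant $\gamma>0$.
- **(A3)** $M(x)<U(\infty)$.

Let $\mathcal M$ be the set of probability measures $Q\ll P$ on $\mathcal F_T$ under which $S$ is a local martingale.

The *regime-switching market* of [1] is a special case. There $\mathbb F$ is generated by an irreducible finite-state Markov chain $\xi$ and two Brownian motions $W,\tilde W$, all independent, and

$$
dS_t=S_t\big(\mu(\xi_t)\,dt+\sigma(\xi_t)\,dW_t\big).
$$

Payoffs are functions of time, the regime $\xi_t$, and a non-traded asset driven by $W$ and $\tilde W$.

For a position $n\in\mathbb N_0^d$, the payoffs attainable by exercising whole units form the set

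$$
\mathcal B(n)=\Big\{\sum_{i=1}^d\sum_{k=1}^{n_i}g^i_{\tau_{ik}}:\ \tau_{ik}\in\mathcal T\Big\}.
$$

For a divisible position $q\in[0,\infty)^d$, let $\mathcal C(q)$ be the set of payoffs $\sum_i\int_{[0,T]}g^i\,dA^i$. Here each $A^i$ is adapted, right-continuous and nondecreasing, with $A^i_{0-}=0$ and $A^i_T=q_i$.

**Definition 1:** The indifference price of $B\in L^\infty$ is

$$
\pi(B)=\sup\Big\{c:\ \sup_\theta EU(x-c+B+X^\theta)>M(x)\Big\}.
$$

The prices of the whole-unit and divisible positions are

$$
p(n)=\sup_{B\in\mathcal B(n)}\pi(B),\qquad \bar p(q)=\sup_{B\in\mathcal C(q)}\pi(B).
$$

For exponential utility, $p(n)$ solves the usual indifference equation: paying $p(n)$, and then hedging and exercising optimally, gives the value $M(x)$.

For general $U$, the entropy is replaced by a penalty of the shortfall type introduced by Föllmer and Schied [19]:

$$
\alpha(Q)=\sup_{f\in\mathcal A}\,(x-E^Qf),\qquad \mathcal A=\{f\in L^\infty:\ EU(f)>M(x)\}.
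$$

The next result is a version of standard convex duality; compare [10], [18] and [20]. We prove it in the form we need.

**Proposition 2:** For every nonempty, bounded, convex set $\mathcal C\subset L^\infty$,

$$
\sup_{B\in\mathcal C}\pi(B)=\min_{Q\in\mathcal M}\Big\{\sup_{B\in\mathcal C}E^QB+\alpha(Q)\Big\}. \tag{3}
$$

*Proof:* Let $Q\in\mathcal M$. A stochastic integral with respect to a local martingale is a supermartingale if it is bounded below [21]. Hence $E^QX^\theta\le0$. Suppose that $EU(x-c+B+X^\theta)>M(x)$. By monotone convergence, $x-c+B+\min(X^\theta,l)\in\mathcal A$ for large $l$. Therefore $\alpha(Q)\ge c-E^QB$, and

$$
\pi(B)\le E^QB+\alpha(Q). \tag{4}
$$

Conversely, let $\bar c$ be the left side of (3). The set $\mathcal A$ is convex and open, and it contains all large constants by (A3). Thus $\bar c>-\infty$. Also $\bar c<\infty$, since $\pi(B)\le\|B\|_\infty$.

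Let $\mathcal K$ be the convex cone of all $h\in L^\infty$ with $h\le X^\theta$ for some admissible $\theta$. The convex set $\mathcal D=x-\bar c+\mathcal C+\mathcal K$ does not meet $\mathcal A$. Otherwise, since $\mathcal A$ is open, some $B\in\mathcal C$ would have $\pi(B)>\bar c$. By the Hahn–Banach theorem, there is a nonzero $\varphi\in(L^\infty)^*$ with

$$
-\infty<\sup_{\mathcal D}\varphi\le\inf_{\mathcal A}\varphi<\infty. \tag{5}
$$

Since $\mathcal A+L^\infty_+\subset\mathcal A$, the functional $\varphi$ is positive. We normalize it by $\varphi(1)=1$.

Let $\Gamma_l\downarrow\emptyset$ be events, and let $f\in\mathcal A$ and $b>0$. By bounded convergence, $f-b1_{\Gamma_l}\in\mathcal A$ for large $l$. So

$$
\lim_l\varphi(1_{\Gamma_l})\le\frac{\varphi(f)-\inf_{\mathcal A}\varphi}{b}.
$$

Letting $b\to\infty$ shows that $\varphi=E^Q$ for a probability measure $Q\ll P$.

As $\mathcal K$ is a cone, (5) gives $E^Qh\le0$ on $\mathcal K$. Take $h=\pm1_\Gamma(S_{t\wedge\tau}-S_{s\wedge\tau})$ componentwise, where $s<t$, $\Gamma\in\mathcal F_s$, and $S$ stopped at $\tau$ is bounded. This shows that $Q\in\mathcal M$. Finally, (5) gives $x-\bar c+\sup_{\mathcal C}E^QB\le x-\alpha(Q)$. Together with (4), this proves (3). ∎

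**Remark 3:** Let $U(z)=-e^{-\gamma z}$, and write $M(x)=-e^{-\gamma(x+\kappa)}$. Recall the variational formula $H(Q|P)=\sup_{f\in L^\infty}\{E^Qf-\log Ee^f\}$. Shifting $f$ by constants in the definition of $\alpha$, we get

$$
\alpha(Q)=\sup_{f\in L^\infty}\Big\{-E^Qf-\frac1\gamma\log Ee^{-\gamma f}\Big\}-\kappa=\frac1\gamma H(Q|P)-\kappa.
$$

Since $\pi(0)=0$, Proposition 2 with $\mathcal C=\{0\}$ gives $\min_{\mathcal M}\alpha=0$. Hence

$$
\alpha(Q)=\frac1\gamma\big(H(Q|P)-H(\hat Q|P)\big), \tag{6}
$$

where $\hat Q$ minimizes $H(\cdot|P)$ over $\mathcal M$.

## III. FROM FRACTIONAL EXERCISE TO MULTIPLE STOPPING

For $D>0$ and $s\in\mathbb R$, define

$$
\Phi_D(s)=\max_{0\le m\le D}\Big\{sm+\frac\gamma8m(D-m)\Big\}. \tag{7}
$$

Note that $\Phi_D\ge0$ and $\Phi_D(0)=\gamma D^2/32$. Moreover, $\Phi_D(s)=0$ if and only if $s\le-\gamma D/8$.

### A. The Rounding Rule

The following lemma involves no market model. One holder exercises fractions $a_j$ at payoffs $g_j$. A second holder observes these as they arrive and exercises whole units, using one random seed $u$.

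**Lemma 4:** Fix $\gamma,D>0$, $q\ge0$, $n\in\mathbb N_0$ and $J\ge1$. Consider inputs $g_1,\dots,g_J\in[0,D]$ and $a_1,\dots,a_J\ge0$ with $\sum_ja_j=q$. There is a rule that assigns to each input and each $u\in[0,1)$ numbers $\eta_1,\dots,\eta_J\in\mathbb N_0$ such that:

(a) $\eta_j$ is a Borel function of $u$ and $(a_l,g_l)_{l\le j}$;

(b) $\sum_j\eta_j=n$, and $\eta_j\le\lceil a_j\rceil$ for $j<J$;

(c) for every input,

$$
\int_0^1\exp\Big\{\gamma\sum_{j=1}^J(a_j-\eta_j)g_j\Big\}\,du\le e^{\gamma\Phi_D(q-n)}. \tag{8}
$$

*Proof:* Put $w(m)=\frac\gamma8m(D-m)$ and $q_j=q-\sum_{l\le j}a_l$. We shall choose real numbers $n=z_0\ge z_1\ge\dots\ge z_{J-1}$ that do not depend on $u$. They define a provisional inventory, which may become negative, and a cash shortfall:

$$
I_j=\lfloor z_j+u\rfloor,\qquad R_j=\sum_{l=1}^j(a_l-I_{l-1}+I_l)\,g_l.
$$

For $m\in[0,D]$, let

$$
F_j(m)=\int_0^1\exp\big\{\gamma\big[R_j+(q_j-I_j)m+w(m)\big]\big\}\,du. \tag{9}
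$$

The bracket values the difference between the two inventories at a test price $m$. By (7), $\max F_0=e^{\gamma\Phi_D(q-n)}$.

*Step 1: Concavity.* Let $\nu_{j,m}$ be the probability measure on $[0,1)$ whose density is proportional to the integrand in (9). Differentiation gives

$$
\begin{aligned}
(\log F_j)'(m)&=\gamma\Big(q_j+w'(m)-\int I_j\,d\nu_{j,m}\Big),\\
(\log F_j)''(m)&=\gamma^2\Big(\operatorname{Var}_{\nu_{j,m}}(I_j)-\frac14\Big).
\end{aligned} \tag{10}
$$

As $u$ varies, $I_j$ takes at most two consecutive integer values, so its variance is at most $1/4$. Thus $\log F_j$ is concave, whatever the choice of $z_j$.

*Step 2: The choice of $z_j$.* Let $1\le j<J$. Passing from $j-1$ to $j$ adds

$$
(a_j-I_{j-1}+I_j)(g_j-m) \tag{11}
$$

to the bracket in (9). This term vanishes at $m=g_j$. So for every choice of $z_j$ we have $F_j(g_j)=F_{j-1}(g_j)$ and $\nu_{j,g_j}=\nu_{j-1,g_j}$.

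The measure $\nu_{j-1,g_j}$ has a positive density. Therefore

$$
\psi(z)=\int\lfloor z+u\rfloor\,\nu_{j-1,g_j}(du)
$$

is a continuous, strictly increasing bijection of $\mathbb R$. Let $\hat z$ solve $\psi(\hat z)=q_j+w'(g_j)$. Define $z_j$ as the point of the interval $[z_{j-1}-\lceil a_j\rceil,\,z_{j-1}]$ nearest to $\hat z$. By induction, $z_j$ is a Borel function of $(a_l,g_l)_{l\le j}$. By (10),

$$
(\log F_j)'(g_j)=\gamma\big(\psi(\hat z)-\psi(z_j)\big).
$$

We claim that $\max F_j\le\max F_{j-1}$. Each of the three possible cases uses the concavity of $\log F_j$.

- If $z_j=\hat z$, the derivative at $g_j$ is zero. Then $\max F_j=F_j(g_j)=F_{j-1}(g_j)$.
- If $z_j<\hat z$, the derivative is positive, so $F_j$ attains its maximum on $[g_j,D]$. Here $I_j=I_{j-1}$. Thus (11) equals $a_j(g_j-m)$, which is nonpositive on that interval.
- If $z_j>\hat z$, the derivative is negative, so $F_j$ attains its maximum on $[0,g_j]$. Here $I_j=I_{j-1}-\lceil a_j\rceil$. Thus (11) equals $(a_j-\lceil a_j\rceil)(g_j-m)$, which is nonpositive on that interval.

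This proves the claim, and so

$$
\max F_{J-1}\le e^{\gamma\Phi_D(q-n)}. \tag{12}
$$

*Step 3: The actual exercises.* The second holder follows $I_j$ until she runs out of options, and exercises any remainder at the last date. That is,

$$
\eta_j=I_{j-1}^+-I_j^+\quad(j<J),\qquad \eta_J=I_{J-1}^+.
$$

Property (a) is clear. Property (b) holds because $I_0=n$ and $0\le I_{j-1}-I_j\le\lceil a_j\rceil$.

For $j<J$ we have $I_{j-1}-I_j=\eta_j+(I_j^--I_{j-1}^-)$, and the last term is nonnegative. Since $g_j\le D$ and $a_J=q_{J-1}$,

$$
\sum_{j=1}^J(a_j-\eta_j)g_j\le R_{J-1}+DI_{J-1}^-+(q_{J-1}-I_{J-1}^+)\,g_J.
$$

If $z_{J-1}\ge0$, then $I_{J-1}\ge0$ for all $u$, and we take $m=g_J$. If $z_{J-1}<0$, then $I_{J-1}\le0$ for all $u$, and we take $m=D$. In both cases $m$ does not depend on $u$, and the right side is at most $R_{J-1}+(q_{J-1}-I_{J-1})m$. As $w(m)\ge0$, the left side of (8) is at most $F_{J-1}(m)$. Now apply (12). ∎

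### B. Rounding an Exercise Policy

Let $\mathcal C_0(q)\subset\mathcal C(q)$ be the convex set of payoffs

$$
\bar B=\sum_{i=1}^d\sum_{l=1}^J\lambda_{il}\,g^i_{\tau_{il}}. \tag{13}
$$

Here $J$ is any positive integer, $\tau_{il}\in\mathcal T$, and the $\lambda_{il}\ge0$ are constants with $\sum_l\lambda_{il}=q_i$.

**Proposition 5:** For all $\bar B\in\mathcal C_0(q)$ and $n\in\mathbb N_0^d$,

$$
\pi(\bar B)\le p(n)+\Delta,\qquad\text{where }\Delta=\sum_{i=1}^d\Phi_{D_i}(q_i-n_i).
$$

*Proof:* Fix $i$. Order the times in (13) as $\tau_{(1)}\le\dots\le\tau_{(J)}$, breaking ties by index. These are stopping times. Let $a_j$ be the weight attached to $\tau_{(j)}$, and let $g_j=g^i_{\tau_{(j)}}$. The event that $\tau_{il}$ has rank $j$ lies in $\mathcal F_{\tau_{il}}$, and $\tau_{(j)}=\tau_{il}$ on it. Hence $a_j$ is $\mathcal F_{\tau_{(j)}}$-measurable. So is $g_j$, by (A1).

Apply Lemma 4 path by path, with data $(D_i,q_i,n_i)$ and a fixed seed $u_i$. For $1\le k\le n_i$, let $\tau^u_{ik}=\tau_{(j)}$, where $j$ is the first index with $\eta_1+\dots+\eta_j\ge k$. By (a),

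$$
\{\tau^u_{ik}\le t\}=\bigcup_j\{\eta_1+\dots+\eta_j\ge k,\ \tau_{(j)}\le t\}\in\mathcal F_t.
$$

Doing this for each $i$ gives a payoff $B^u=\sum_{i,k}g^i_{\tau^u_{ik}}\in\mathcal B(n)$ for every $u\in[0,1)^d$. It is jointly measurable in $(u,\omega)$. Multiplying the $d$ inequalities (8), we obtain on every path

$$
\int_{[0,1)^d}e^{-\gamma(B^u-\bar B+\Delta)}\,du\le1. \tag{14}
$$

We next compare $U$ with exponential utility, following Pratt [17]. By (A2), $e^{\gamma z}U'(z)$ is nondecreasing. Integrating, we get for all real $z$ and $b$

$$
U(z+b)\ge U(z)+U'(z)\,\frac{1-e^{-\gamma b}}{\gamma}. \tag{15}
$$

Take any $c$ and $\theta$ such that $\bar X=x-c+\bar B+X^\theta$ satisfies $EU(\bar X)>M(x)$. By (14) and (15),

$$
\int_{[0,1)^d}U(\bar X+B^u-\bar B+\Delta)\,du\ge U(\bar X).
$$

The integrand is bounded below, so Tonelli's theorem applies. It yields a deterministic $u$ with

$$
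EU(x-c+\Delta+B^u+X^\theta)>M(x).
$$

Thus $p(n)\ge c-\Delta$. Taking the supremum over $c$ completes the proof. ∎

The resulting policy uses ordinary stopping times and no external randomization. It also keeps the hedge $\theta$ of the divisible position.

## IV. DUALITY

### A. Duality Formula for the Indifference Price

For $Q\in\mathcal M$, denote the risk-neutral value of one option of the $i$th contract by

$$
v_i(Q)=\sup_{\tau\in\mathcal T}E^Qg^i_\tau.
$$

**Theorem 6:** Assume (A1)–(A3). For all $q\in[0,\infty)^d$ and $n\in\mathbb N_0^d$,

$$
p(n)=\sup_{(\tau_{ik})}\ \min_{Q\in\mathcal M}\Big\{\sum_{i,k}E^Qg^i_{\tau_{ik}}+\alpha(Q)\Big\}, \tag{16}
$$

$$
\bar p(q)=\min_{Q\in\mathcal M}\Big\{\sum_iq_iv_i(Q)+\alpha(Q)\Big\}, \tag{17}
$$

$$
\bar p(q)\le p(n)+\sum_i\Phi_{D_i}(q_i-n_i). \tag{18}
$$

In particular, with $r_i=\lceil\gamma D_i/8\rceil$,

$$
0\le\bar p(n)-p(n)\le\frac\gamma{32}\sum_iD_i^2
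\qquad\text{and}\qquad
\bar p(n)\le p(n+r). \tag{19}
$$

*Proof:* Proposition 2, applied to singletons, gives (16).

Let $A^i$ be an exercise process. For $0<s\le q_i$, the time $\tau(s)=\inf\{t:A^i_t\ge s\}$ belongs to $\mathcal T$, and $\int g^i\,dA^i=\int_0^{q_i}g^i_{\tau(s)}\,ds$. Hence $E^QB\le\sum_iq_iv_i(Q)$ for all $B\in\mathcal C(q)$. The payoffs $\sum_iq_ig^i_{\tau_i}\in\mathcal C_0(q)$ approach this bound. So the supremum of $E^QB$ equals $\sum_iq_iv_i(Q)$ over both $\mathcal C(q)$ and $\mathcal C_0(q)$.

Applying Proposition 2 to these two sets gives (17), and also $\bar p(q)=\sup_{\mathcal C_0(q)}\pi$. Proposition 5 now gives (18).

Finally, $p(n)\le\bar p(n)$ because $\mathcal B(n)\subset\mathcal C(n)$. The rest of (19) follows from (18), since $\Phi_{D_i}(0)=\gamma D_i^2/32$ and $\Phi_{D_i}(-r_i)=0$. ∎

For one option and exponential utility, (16) is the known formula (1) written with the entropy of the whole horizon. After exercise, the minimizing measure follows $\hat Q$ at no cost. Formula (17) is a continuous-time relative of the divisible duality in [10]. The new statement is (18), which bounds the cost of interchanging the supremum and the minimum in (16).

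One consequence is that a single pricing measure explains the holder's whole exercise schedule.

**Corollary 7:** Let $Q^*$ attain the minimum in (17) for $q=n$. Let $\varepsilon\ge0$, and suppose that $B=\sum_{i,k}g^i_{\tau_{ik}}\in\mathcal B(n)$ satisfies $\pi(B)\ge p(n)-\varepsilon$. Then

$$
\sum_{i,k}\big(v_i(Q^*)-E^{Q^*}g^i_{\tau_{ik}}\big)\le\frac\gamma{32}\sum_iD_i^2+\varepsilon.
$$

*Proof:* The left side equals $\bar p(n)-E^{Q^*}B-\alpha(Q^*)$. By (4), this is at most $\bar p(n)-\pi(B)$. Now use (19). ∎

Each term of the sum is nonnegative. So a risk-neutral investor pricing under $Q^*$ sees only a bounded total loss in the holder's exercise decisions, however many there are.

### B. Sharpness in Regime-Switching Markets

The function $\Phi_D$ in (18) cannot be lowered at any point.

**Theorem 8:** Let $U(z)=-e^{-\gamma z}$. Fix $T>0$, $D_1,\dots,D_d>0$, $s\in\mathbb R^d$ and $\varepsilon>0$. There exist a regime-switching market satisfying (A1)–(A3), with payoffs that depend only on the regime, and an integer $K$, such that

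$$
\bar p(q)\ge p(n)+\sum_i\Phi_{D_i}(s_i)-\varepsilon
$$

whenever $n\in\mathbb N_0^d$, $q=n+s$ and $\min_iq_i\ge K$.

*Proof:* We first take $d=1$.

*Step 1: A random walk.* Choose $\delta>0$ with $D/\delta$ an integer. Under a measure $P^0$, let $Z$ be the simple symmetric random walk on $\{0,\delta,\dots,D\}$, started at $m_0$ and absorbed at the endpoints. Write $\Delta Z_j=Z_{j+1}-Z_j$ and

$$
c_\delta=\gamma^{-1}\log\cosh(\gamma\delta/2).
$$

Fix $K\ge1$. Set $w_K=0$ and $w_j(0)=w_j(D)=0$. For $j<K$ and interior $m$, set

$$
w_j(m)=\tfrac12\big(w_{j+1}(m+\delta)+w_{j+1}(m-\delta)\big)+c_\delta.
$$

Then $w_0(m_0)/c_\delta$ is the mean of the absorption time truncated at $K$. It increases to $m_0(D-m_0)/\delta^2$ as $K\to\infty$. Also $c_\delta/\delta^2\to\gamma/8$ as $\delta\to0$. We can therefore fix $\delta$, $m_0$ and $K$ so that

$$
sm_0+w_0(m_0)\ge\Phi_D(s)-\varepsilon/2. \tag{20}
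$$

For $j<K$ and interior $m$, let

$$
b_j(m)=\frac{w_{j+1}(m+\delta)-w_{j+1}(m-\delta)}{2\delta}.
$$

Let $y_j(m)$ be the number in $[K-j-1,\,K-j)$ with $y_j(m)+b_j(m)\in\frac12+\mathbb Z$. At the endpoints, put $y_j=K-j-1$. Then $y_j(Z_j)$ decreases in $j$ along every path. For interior $m$ and every integer $k$,

$$
\begin{aligned}
&\frac12\sum_\pm e^{\mp\gamma\delta(k-y_j(m))+\gamma w_{j+1}(m\pm\delta)-\gamma w_j(m)}\\
&\qquad=e^{-\gamma c_\delta}\cosh\big(\gamma\delta\,(y_j(m)+b_j(m)-k)\big)\ge1.
\end{aligned} \tag{21}
$$

*Step 2: The market.* Define

$$
G=\sum_{j<K}y_j(Z_j)\,\Delta Z_j,\qquad
\beta=\frac1\gamma\log E^{P^0}e^{\gamma G},\qquad
\frac{dP}{dP^0}=e^{\gamma(G-\beta)}. \tag{22}
$$

The density is a product of positive functions of consecutive states. So $(j,Z_j)_{j\le K}$ is also a Markov chain under $P$.

The regimes are the pairs $(j,m)$ that this chain can reach. The process $\xi$ starts at $(0,m_0)$. For $j<K$, it leaves $(j,m)$ at rate $\Lambda$, with the transition probabilities given by $P$. From $(K,m)$ it returns to $(0,m_0)$ at rate $1/\Lambda$. Thus $\xi$ is irreducible.

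Let $g_t$ be the second coordinate of $\xi_t$, and take $\mu=0$ and $\sigma=1$. Then $P\in\mathcal M$, and Jensen's inequality gives $M(x)=U(x)$. So (A3) holds, and $\alpha(Q)=H(Q|P)/\gamma$ by (6).

Run $\xi$ for all times, and let $0=T_0<T_1<\cdots$ be its jump times. Identify $Z_j$ with $g_{T_j}$ for $j\le K$, and define $P^0$ on the market's probability space by (22). The holding rates depend only on $j$. Hence the walk, the sequence $(T_j)$ and the Brownian motions are independent under both $P$ and $P^0$. The event

$$
\Omega_0=\{T_K<T<T_{K+1}\}
$$

has the same probability under both measures, and $P(\Omega_0)\to1$ as $\Lambda\to\infty$.

*Step 3: The divisible position.* Let $q\ge K$. Consider the policy that reduces the inventory to $y_j(Z_j)$ at time $T_j$ for $j<K$, and exercises everything left at $T_K\wedge T$. Its payoff $\bar B$ equals $qm_0+G$ on $\Omega_0$. It always satisfies $|\bar B-qm_0|\le KD$. Using $\theta=0$ and $Ee^{-\gamma G}=e^{-\gamma\beta}$, we get

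$$
\bar p(q)\ge-\frac1\gamma\log Ee^{-\gamma\bar B}
\ge qm_0-\frac1\gamma\log\big(e^{-\gamma\beta}+e^{\gamma KD}P(\Omega_0^c)\big). \tag{23}
$$

*Step 4: The whole-unit position.* Let $B=\sum_{l=1}^ng_{\tau_l}\in\mathcal B(n)$. The integer $k_j=\#\{l:\tau_l\ge T_{j+1}\}$ is $\mathcal F_{T_{j+1}-}$-measurable. On $\Omega_0$,

$$
B=nm_0+\sum_{j<K}k_j\,\Delta Z_j.
$$

Let $\mathbb G$ be the filtration obtained from $\mathbb F$ by revealing all the jump times at time zero. Put

$$
e_j=\exp\big\{-\gamma(k_j-y_j(Z_j))\Delta Z_j+\gamma w_{j+1}(Z_{j+1})-\gamma w_j(Z_j)\big\},
\qquad
\bar e_j=E^{P^0}[e_j\mid\mathcal G_{T_{j+1}-}].
$$

If $Z_j$ is an endpoint, then $e_j=1$. Otherwise, under $P^0$ and given $\mathcal G_{T_{j+1}-}$, the step $\Delta Z_j$ equals $\pm\delta$ with equal probabilities. So $\bar e_j\ge1$ by (21).

The times $T_{j+1}$ are $\mathbb G$-predictable. Therefore

$$
L_t=\frac{1_{\Omega_0}}{P(\Omega_0)}\prod_{j<K:\ T_{j+1}\le t}\frac{e_j}{\bar e_j}
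$$

is a bounded, piecewise constant $(\mathbb G,P^0)$-martingale with mean one. The price $S$ is a continuous square-integrable $(\mathbb G,P^0)$-martingale on $[0,T]$. Thus $[L,S]=0$, and $LS$ is a martingale. Under $dQ=L_T\,dP^0$, the price $S$ is then a martingale in $\mathbb G$, and hence in $\mathbb F$.

The density $dQ/dP=L_Te^{-\gamma(G-\beta)}$ vanishes off $\Omega_0$ and is $\mathcal F_T$-measurable. So $Q\in\mathcal M$. Since $\bar e_j\ge1$ and the terms $w_j$ telescope,

$$
\frac{dQ}{dP}\le\frac1{P(\Omega_0)}\exp\big\{-\gamma\big(B-nm_0-\beta+w_0(m_0)\big)\big\}.
$$

Take logarithms and $Q$-expectations, and use (4). As $B$ was arbitrary,

$$
p(n)\le nm_0+\beta-w_0(m_0)-\frac1\gamma\log P(\Omega_0). \tag{24}
$$

By (23) and (24),

$$
\bar p(q)-p(n)\ge(q-n)m_0+w_0(m_0)-o(1)\qquad(\Lambda\to\infty),
$$

uniformly in $n$ and in $q\ge K$. Together with (20), this proves the case $d=1$.

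*Step 5: Several contracts.* Construct one chain for each contract, independently, with $\varepsilon/d$ in place of $\varepsilon$. Let $\xi$ be the product chain, which is finite and irreducible. Let $K$ be the largest of the $d$ walk lengths. The bounds (23) add, by independence.

In Step 4, reveal the jump times of all the chains, and let $P^0$ make all $d$ walks symmetric. Almost surely, no two chains jump together. So the product of the $d$ processes $L$ is again a bounded, piecewise constant martingale with mean one. The density bounds multiply, and therefore the bounds (24) add. ∎

Taking $s=0$ shows that the constant $1/32$ in (19) is optimal. Since $\Phi_{D_i}(1-r_i)>0$, no $r_i$ can be replaced by $r_i-1$. These are worst-case statements, and the gap in a particular market may be smaller.

### C. Lot Size and Risk Aversion Asymptotics

Let $p_N(n)$ be the price of the position $n$ when options may be exercised in lots of size $1/N$.

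**Proposition 9:** Under (A1)–(A3), for every integer $N\ge1$,

$$
0\le\bar p(n)-p_N(n)\le\frac{\gamma}{32N^2}\sum_iD_i^2. \tag{25}
$$

Suppose next that $d=1$, $n\ge1$, and $U$ is exponential with risk aversion $\gamma=a/n$, where $a>0$. Then

$$
0\le\min_{Q\in\mathcal M}\Big\{v_1(Q)+\frac{H(Q|P)-H(\hat Q|P)}{a}\Big\}-\frac{p(n)}n\le\frac{aD_1^2}{32n^2}. \tag{26}
$$

*Proof:* For (25), apply (19) to the position $Nn$ with payoffs $g^i/N$. This leaves the right side of (17) unchanged. For (26), insert (6) into (17), and divide the first bound in (19) by $n$. ∎

Thus the multiple stopping price converges to the divisible price at second order in the lot size, with no regularity of the payoff. Independent randomization gives only first order. Formula (26) complements the limit $\gamma\downarrow0$ in [1]: it identifies the price per option when the position grows as risk aversion falls.

### D. The Case of Swing Contracts

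Consider one payoff $g\in[0,D]$, exercise dates $t_1<\dots<t_{J-1}$ in $[0,T]$, and integer limits $n,c_1,\dots,c_{J-1}\ge0$. The holder selects $\mathcal F_{t_j}$-measurable volumes $a_j\in[0,c_j]$ with $\sum_ja_j\le n$, and receives $\sum_ja_jg_{t_j}$.

Let $v^{\rm sw}(Q)$ be the supremum of the expected payoff under $Q$. Let $p^{\rm sw}$ be the indifference price when the volumes must be integers.

**Proposition 10:** Under (A1)–(A3),

$$
0\le\min_{Q\in\mathcal M}\{v^{\rm sw}(Q)+\alpha(Q)\}-p^{\rm sw}\le\frac{\gamma D^2}{32}.
$$

*Proof:* By Proposition 2, the minimum is the indifference price with real volumes. This gives the lower bound.

Given real volumes, append $a_J=n-\sum_{j<J}a_j$ with payoff $g_J=0$, and apply Lemma 4 with $q=n$. By (a) and (b), the integers $\eta_1,\dots,\eta_{J-1}$ are adapted, satisfy $\eta_j\le c_j$, and have sum at most $n$. Their payoff $B^u$ satisfies (14) with $\Delta=\gamma D^2/32$. The rest of the proof of Proposition 5 applies unchanged. ∎

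For a risk-neutral holder, swing contracts with integer constraints admit optimal integer (bang-bang) controls [22]. Proposition 10 bounds what a risk-averse holder loses by using integer volumes. The bound depends neither on the number of dates nor on the volume limits.
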